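\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{amsthm}
\usepackage{thmtools}
\usepackage[capitalize,nameinlink]{cleveref}

\setlist[enumerate,1]{nosep,label=(\alph*),font=\normalfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclarePairedDelimiter{\bra}{\langle}{\vert}
\DeclarePairedDelimiter{\ket}{\vert}{\rangle}
\DeclarePairedDelimiterX{\inner}[2]{\langle}{\rangle}{#1,#2}
\DeclarePairedDelimiter{\abs}{|}{|}
\DeclarePairedDelimiter{\norm}{\|}{\|}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}
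\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newcommand{\transp}{^{\mathsf{T}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\On}{\mathrm{O}(n)}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bg}{\mathbf{g}}

\begin{document}

\title{Krylov spaces and traces simulate quantum matrix-vector queries \\ for basis-independent problems on symmetric matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We describe what quantum matrix-vector queries can achieve for problems that do not depend on the choice of orthonormal basis. The input is a real symmetric $n \times n$ matrix $A$ of norm at most $1$, possibly with a known vector, and the quantum algorithm makes $t$ queries with $2k$ bits per coordinate. If the answer is a number or a label, then a classical algorithm does almost as well using $\poly(t,k,\log n)$ matrix-vector products and additive estimates of traces $\tr p(A)$, where $p$ is a polynomial with $\norm{p(A)} \le 1$. The degrees and inverse accuracies obey the same bound. The converse simulation also holds, so trace estimation is complete for these problems, up to factors polynomial in $t$, $k$, and $\log n$. If the answer is a vector, then a random block Krylov space of depth exactly $t$ and width $\poly(t,k,\log n)$ is likely to contain a vector within $2^{-k}$ of a correct answer. In particular, when $t+k \le n^{1/31}$, Chebyshev iteration attains the best worst-case residual of any quantum algorithm for positive definite systems, up to a factor $1-o(1)$. The proofs expand an arbitrary quantum algorithm as a linear combination of Gaussian circuits.
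\end{abstract}

\section{Introduction}\label{sec:intro}

Many algorithms see a large matrix only by multiplying it with vectors. Examples include the conjugate gradient and Lanczos methods, stochastic trace estimators, and gradient methods for quadratic minimization. The number of products needed for such tasks has been studied extensively \cite{NY83,SWYZ19,BHSW20}. It is natural to ask which tasks become easier when products can be requested in superposition.

Childs, Hung, and Li \cite{CHL21} proved linear quantum lower bounds for several matrix problems over finite fields. Over the reals, Childs \cite{Chi26} recently proved bounds of $\Omega(n)$ or $\Omega(n/\log n)$ for the trace, the determinant, and the first column of the inverse, and deduced a nearly optimal lower bound for convex optimization. Augustino et al.\ \cite{ACF26} independently obtained related results, including an $\Omega(\min\{\sqrt\kappa,n\})$ bound for quadratics with condition number $\kappa$. Both papers use the fact that the output probabilities of a $t$-query algorithm involve only Fourier frequencies of rank at most $2t$. Each of their bounds needs a construction tailored to the problem, and they do not give a rule for which problems admit a large speedup.

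Classically, such a rule is available for problems that are invariant under orthogonal changes of basis, as all the problems above are. Chewi et al.\ \cite{CDLLN23} showed that on a randomly rotated matrix, any adaptive algorithm can be simulated by a block Krylov method. This reduction underlies tight lower bounds for linear systems \cite{DEM26}, and it shows that $t$ products reveal little about a spectrum beyond its first $O(t)$ moments \cite{MMSUW26}. Its proof conditions on the transcript of queries and answers, which a quantum algorithm does not have. In the Boolean query model, large permutation symmetries are known to rule out superpolynomial speedups \cite{AA14,Cha19,BCGKPW20}. We ask what orthogonal symmetry implies in the matrix-vector model.

\paragraph{Results.}

We consider basis-independent problems whose input is a real symmetric matrix $A$ with $\norm{A} \le 1$ and a known vector $b$. The quantum algorithm makes $t$ queries at discretization level $k$, in the model of \cite{Chi26}. We assume nothing else about the spectrum of $A$ or about the problem.
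\begin{itemize}
  \item In \cref{sec:vector}, we treat problems whose answer is a vector. If the quantum algorithm succeeds with constant probability, then on every input, the block Krylov space of depth $t$ generated by $b$ and $\poly(t,k,\log n)$ Gaussian vectors is likely to come within $2^{-k}$ of a correct answer (\cref{thm:vector}). There is no loss at all in the depth. As a result, for $t+k \le n^{1/31}$ and $\kappa \ge 2$, the best worst-case residual for positive definite systems is that of Chebyshev iteration with $t$ products, up to a factor $1-2/\sqrt n$ (\cref{cor:cheb}). In this range of parameters, this gives the joint $\Omega(\sqrt\kappa \log(1/\epsilon))$ bound that is not reached in \cite{ACF26}, with the sharp constant.
  \item In \cref{sec:trace}, we show that some problems with a numerical answer do admit an exponential speedup. The trace can be estimated to constant additive error with $t,k=\poly(\log n)$, whereas classical algorithms need $\Omega(n)$ products. The algorithm extends to $\tr p(A)$ for polynomials with $\norm{p(A)} \le 1$ (\cref{thm:trace}).
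  \item In \cref{sec:scalar}, we prove our main result: this is the \emph{only} source of superpolynomial speedup for problems whose answer is a number or a label. Every quantum algorithm for such a problem can be simulated by a classical algorithm that uses products and estimates of such traces, at cost $\poly(t,k,\log n)$ (\cref{thm:main}). The classical algorithm collects the same data whatever the problem is. As an application, we determine exactly which continuous $f$ allow $\tr f(A)$ to be estimated within $\pm 1$ with $t,k=\poly(\log n)$ (\cref{cor:sums}).
\end{itemize}
These are statements about queries, and the classical computation between queries is unrestricted. The polynomial overheads are large, so the simulations are informative when $t$ and $k$ are at most a small power of $n$. In this respect they complement the bounds of \cite{Chi26,ACF26}, which reach $t$ close to $n$ and are uniform in $k$.

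\paragraph{Technical approach.}

Fourier rank does not directly compare two fixed spectra, since rank-one frequencies already determine the spectrum of a randomly rotated matrix. We instead use the circuit structure of the algorithm, through what we call the \emph{Gaussian expansion method}.

We first store the random rotation in a quantum register, as in the theory of quantum reference frames \cite{BRS07}, and compress that register into $O(t)$ vectors in $\R^n$. Every gate other than a query then commutes with $\On$. By Howe duality \cite{KV78,How89}, such a gate is a linear combination of Gaussian unitaries that act in the same way on all $n$ coordinates. We show that the total weight of the resulting combination of circuits is only $e^{\poly(t,k,\log n)}$. This is in the spirit of the postselection technique \cite{CKR09} and its Gaussian version \cite{Lev17}, which compare an invariant state with a mixture of product states. Howe duality has also been used recently to study Gaussian states \cite{GWM25,WW25}. Here the expansion must apply to the gates of an adaptive algorithm.

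Measuring a vector at the end of a Gaussian circuit gives exactly the output of a classical block Krylov method. So some such method succeeds with probability $e^{-\poly(t,k,\log n)}$, and a polynomially wider block makes success likely.

For scalar problems, the interference between Gaussian circuits matters. Apart from a factor involving $b$, the overlap of two of them is $\prod_i \phi(\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $A$ and $\phi^{-2}$ is a polynomial of low degree. The difficulty is that traces known to inverse polynomial accuracy determine these overlaps only to inverse polynomial accuracy, which the exponential weight would overwhelm. We overcome this with a second property of the expansion: it still describes a valid algorithm when extra eigenvalues, including time-reversed ones, are appended to $A$. We show that if two matrices have nearly the same traces, then up to exponentially small error, their overlaps differ by a small linear combination of such modifications.

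\paragraph{Open problems.}

The most immediate question is how far the polynomial overheads can be reduced, and whether the width in \cref{thm:vector} must depend on $k$. We also do not know the right analogue of \cref{thm:main} for nonsymmetric matrices, where there are exponentially many words in $A$ and $A\transp$ of a given length. Finally, it would be interesting to expand algorithms for general convex functions in the same way, to seek a quantum counterpart of the classical reduction to linear span methods \cite{NY83}.

\section{Query model}\label{sec:model}

Throughout, $A \in \R^{n \times n}$ is symmetric with operator norm $\norm{A} \le 1$, and $b \in \R^n$ is a fixed known vector that is either a unit vector or zero. Problems with no vector input have $b=0$. All implied constants and all polynomials written $\poly(\cdot)$ are universal.

We use the discretized model of \cite{Chi26}. At level $k \ge 1$, the grid is $\cD \coloneqq \{j/2^k : j \in \Z,\ \abs{j}<2^{2k-1}\}$, and a query is
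\begin{align}
  \hat U_A\colon \ket{x,y} \mapsto e^{2\pi i y\transp A x}\ket{x,y}, \qquad x,y \in \cD^n.
\end{align}
For $t \ge 1$, a \emph{$(t,k)$-algorithm} prepares $V_t \hat U_A \cdots \hat U_A V_0\ket{0}$, where the unitaries $V_j$ act on the query registers and a workspace and do not depend on $A$. It then either measures the workspace to obtain a label from a finite set, or measures $x$ to obtain a vector. The grids are nested, so we may always increase $k$. Since the query registers are finite, only a finite-dimensional subspace is ever reached, and allowing an infinite-dimensional workspace does not change the model.

A problem consists of a set of admissible matrices and a set $\cV(A)$ of correct answers for each of them. Let $\mathrm{O}_b \coloneqq \{U \in \On : Ub=b\}$.

\begin{definition}
Suppose the admissible set is closed under conjugation by $\mathrm{O}_b$. A \emph{basis-independent scalar problem} has labels as answers and satisfies $\cV(UAU\transp)=\cV(A)$ for $U \in \mathrm{O}_b$. A \emph{basis-independent vector problem} has Borel sets $\cV(A) \subseteq \R^n$ and satisfies $\cV(UAU\transp)=U\cV(A)$.
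\end{definition}

Estimating the trace, the determinant, the rank, an eigenvalue, or $b\transp A^{-1} b$ is a scalar problem. Solving $Ax=b$, minimizing a quadratic over a ball, and finding an eigenvector are vector problems.

Given an algorithm, let $\Out_A$ be the distribution obtained by drawing $U \in \mathrm{O}_b$ from the Haar measure, running the algorithm on $UAU\transp$, and multiplying the output by $U\transp$ if it is a vector. This is defined for every $A$, admissible or not. If the algorithm solves a basis-independent problem with probability at least $s$ on every admissible input, then $\Out_A(\cV(A)) \ge s$ for every admissible $A$.

We now define the classical model. For a univariate polynomial $p$, let $\abs{p}_1$ be the sum of the absolute values of its coefficients. The \emph{size} of $p$ is $\max\{\deg p,\log_2\abs{p}_1\}$, which is subadditive under multiplication.

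\begin{definition}\label{def:assisted}
A \emph{trace-assisted algorithm of cost $K$} is a classical randomized algorithm that makes at most $K$ requests of the following kinds.
\begin{enumerate}
  \item It names $x \in \R^n$ with $\norm{x} \le 1$ and receives a vector within $2^{-K}$ of $Ax$.
  \item It names a real polynomial $p$ of size at most $K$ and receives a number, which is within $1/K$ of $\tr p(A)$ provided that $\norm{p(A)} \le 1$.
\end{enumerate}
Its success guarantee must hold for all responses obeying these rules.
\end{definition}

Note that the trace is not normalized by $n$. Some dependence of the cost on $k$ is unavoidable in this model, because one quantum query at level $k$ reads $\Omega(k)$ bits of $c$ when $A=c\,\Id$.

\section{The Gaussian expansion method}\label{sec:method}

In this section, we write an arbitrary algorithm as a linear combination of Gaussian circuits. \cref{sec:invariant} makes the gates invariant, and \cref{sec:expand} expands an invariant gate. See \cite[Chapter 4]{Fol89} for background on the metaplectic group.

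Let $T \coloneqq 2t+5$, and let $G$ be the metaplectic double cover of $\mathrm{Sp}(2T,\R)$, with a Haar measure $\dd g$. For $g \in G$, let $\norm{g}=\norm{g^{-1}} \ge 1$ be the operator norm of its symplectic matrix. Let $\omega$ be the oscillator representation of $G$ on $L^2(\R^T)$. Then $\omega_n \coloneqq \omega^{\otimes n}$ acts on $\cH \coloneqq L^2(\R^{n \times T})$, with one factor for each row of the matrix $X=(X_1,\ldots,X_T)$. It commutes with the action $(h\psi)(X)=\psi(h\transp X)$ of $h \in \On$. On this and similar spaces, $N$ is the number operator and $\Pi_D$ is the projector onto $N \le D$. The range of $\Pi_D$ consists of polynomials of degree at most $D$ times $e^{-\norm{X}_F^2/2}$.

Let $Q_A$ be multiplication by $e^{2\pi i X_2\transp A X_1}$. For $\bg=(g_0,\ldots,g_t) \in G^{t+1}$, the corresponding \emph{Gaussian circuit} is
\begin{align}
  \Gamma_A(\bg) \coloneqq \omega_n(g_t)\,Q_A\,\omega_n(g_{t-1}) \cdots Q_A\,\omega_n(g_0).
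\end{align}
We apply it to the unit vector $\Omega_b \propto \exp(-\norm{X-\beta b e_1\transp}_F^2/2)$, where $\beta>0$ is a parameter. This is the vacuum with its first column displaced by $\beta b$.

\begin{theorem}[Gaussian expansion]\label{thm:expansion}
Let $\epsilon \in (0,1)$, let $L \coloneqq t+k+\log_2(n/\epsilon)$, and suppose $n \ge 20T^2$. For every $(t,k)$-algorithm there are numbers $\beta=2^{O(L)}$ and $B=O(t^3L)$, a Hilbert space $\cW$, and a continuous function $w\colon G^{t+1} \to \cW$, none depending on $A$, with the following properties.
\begin{enumerate}
  \item\label{it:weight} We have $\int \norm{w(\bg)} \prod_j \norm{g_j} \, \dd\bg \le e^B$.
  \item\label{it:output} Let $\Theta_A \coloneqq \int \Gamma_A(\bg)\Omega_b \otimes w(\bg) \, \dd\bg$. If the output is a label, then for each set $\cV$ of labels there is a projector $P_\cV$ on $\cW$ with $\abs[\big]{\norm{P_\cV\Theta_A}^2-\Out_A(\cV)} \le \epsilon$ for all $A$. If the output is a vector, then $\norm{\mathbf{1}_{\dist(X_1,\cV)<2^{-k}}\Theta_A}^2 \ge \Out_A(\cV)-\epsilon$ for all $A$ and all Borel $\cV \subseteq \R^n$.
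  \item\label{it:universal} For every unitary representation $\tau$ of $G$, every unitary $Q$ on its space, and every unit vector $\psi$, the vector $\int \tau(g_t)Q \cdots Q\tau(g_0)\psi \otimes w(\bg) \, \dd\bg$ has norm at most $1$.
\end{enumerate}
\end{theorem}

\subsection{Invariant circuits}\label{sec:invariant}

We call a map \emph{equivariant} if it intertwines the actions of $\On$. The action on $\cW$ is trivial.

\begin{lemma}\label{lem:invariant}
There are $\beta,D=2^{O(L)}$, a Hilbert space $\cW$, a unit vector $w_0 \in \cW$, and equivariant contractions $W_j=\Pi_D W_j \Pi_D$ on $\cH \otimes \cW$, none depending on $A$, such that $W_t Q_A \cdots Q_A W_0(\Omega_b \otimes w_0)$ has the properties claimed for $\Theta_A$ in \cref{thm:expansion}\ref{it:output}.
\end{lemma}

\begin{proof}
Let $\delta$ be a sufficiently small constant multiple of $\epsilon/t$. Let $\cA$ be the state space of the algorithm. For $Y=(x,y) \in \cD^{n \times 2}$, let $P_Y$ project the query registers onto $\ket{x,y}$. Vectors in $\cD^n$ have norm at most $2^k\sqrt n$.

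\emph{Step 1: storing the rotation.}
Let $e=b$ if $b \ne 0$, and otherwise let $e$ be any unit vector. Give $\On \times \R_+$ the product of the Haar measure and the radial measure, so that $(U,r) \mapsto rU\transp e$ maps it to Lebesgue measure on $\R^n$. Let $\cL \coloneqq L^2(\On) \otimes L^2(\R_+) \otimes \cA$, with the action $(hF)(U,r)=F(Uh,r)$. Then
\begin{align}
  (I\varphi)(U,r) \coloneqq \varphi(rU\transp e)\ket{0}
\end{align}
defines an equivariant isometry $I\colon L^2(\R^n) \to \cL$. The gates $V_j$ act only on $\cA$, so they are equivariant. Let $(O_AF)(U,r) \coloneqq \hat U_{UAU\transp}F(U,r)$ and $\psi(z) \coloneqq \pi^{-n/4}e^{-\norm{z-\beta b}^2/2}$, and put
\begin{align}
  F_j \coloneqq V_j O_A \cdots O_A V_0 I\psi .
\end{align}

Measuring $F_t$ amounts to drawing $z \sim \mathcal{N}(\beta b,\Id/2)$, drawing $U$ uniformly subject to $Uz=\norm{z}e$, and running the algorithm on $UAU\transp$. If $b=0$, then $U$ is Haar distributed. Otherwise $U=U_0R$, where $U_0$ is Haar distributed in $\mathrm{O}_b$ and $R$ is the plane rotation taking $z/\norm{z}$ to $b$. With probability at least $1-\delta$, we have $\norm{R-\Id} \le 2\norm{z/\beta-b} \le \sqrt{2n/\delta}/\beta$. For a suitable $\beta=2^{O(L)}$, replacing $U$ by $U_0$ then changes each query by at most $\delta$ in norm, and moves $U\transp x$ by less than $2^{-k}/2$ for every $x \in \cD^n$.

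\emph{Step 2: moving the query to a continuous register.}
Let $\gamma \propto e^{-\norm{X}_F^2/2\eta^2}$ be a unit vector in $L^2(\R^{n \times 2})$. Define an equivariant isometry $J\colon \cL \to L^2(\R^{n \times 2}) \otimes \cL$ by
\begin{align}
  (JF)(X,U,r) \coloneqq \sum_Y \gamma(X-U\transp Y)\,P_Y F(U,r).
\end{align}
At the center $X=U\transp Y$ of a wave packet, $Q_A$ applies the same phase as $\hat U_{UAU\transp}$. Hence for a suitable $\eta=2^{-O(L)}$, we have $\norm{Q_AJ-JO_A} \le \delta$ for all $A$, and each packet has all but $\delta$ of its probability within $2^{-k}/2$ of its center. The expectation of $N$ in each packet and in $\psi$ is $2^{O(L)}$. By Markov's inequality, for a large enough $d=2^{O(L)}$,
\begin{align}\label{eq:cutoff}
  \norm{(1-\Pi_d)J} \le \delta, \qquad \norm{(1-\Pi_d)\psi} \le \delta .
\end{align}

\emph{Step 3: compressing the rotation.}
Let $\cF \subseteq L^2(\On)$ be spanned by the functions $U \mapsto p(U\transp Z)$, where $Z \in \R^{n \times (T-2)}$ and $p$ is a polynomial of degree at most $d$ on $\R^{n \times (T-2)}$. For each $Z$, the map $p \mapsto p(U\transp Z)$ is equivariant. Since $\cF$ is finite-dimensional, it is a quotient of finitely many copies of this space of polynomials. By complete reducibility, for some $m$ there is an equivariant isometry
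\begin{align}
  \iota\colon \cF \to \Pi_d L^2(\R^{n \times (T-2)}) \otimes \C^m .
\end{align}
Let $\Pi_\cF$ project onto $\cF$. We claim that for a large enough $d=2^{O(L)}$,
\begin{align}\label{eq:compress}
  \norm{(1-\Pi_\cF)JF_j} \le \delta \qquad \text{for all $A$ and all $j \le t$.}
\end{align}
Insert $\sum_Y P_Y$ at each query. This writes $(JF_j)(X,U,r)$ as a sum of at most $2^{4kn(t+1)}$ terms. Each term is a fixed vector of norm at most $1$ times the exponential of a quadratic polynomial in $U\transp Z$, whose coefficients depend on $X$, $r$, and $A$. Here $Z$ lists $e$ and at most $2(t+1)$ grid vectors, so it has at most $T-2$ columns. Restricting to a region $\norm{X}_F,r \le 2^{O(L)}$ discards a part of norm at most $\delta/2$. On this region all the exponents have absolute value $2^{O(L)}$. So for a large enough even $d=2^{O(L)}$, truncating each exponential series at order $d/2$ incurs a pointwise error of at most $2^{-d/2}$ and gives a function of $U$ in $\cF$. The number of terms and the measure of the region are both at most $\exp(2^{O(L)})$, and \cref{eq:compress} follows.

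\emph{Step 4: the gates.}
Let $\cW \coloneqq \C^m \otimes L^2(\R_+) \otimes \cA$ and $D \coloneqq 2d$. The map $E \coloneqq (\Pi_d \otimes \iota\Pi_\cF)J$ is an equivariant contraction from $\cL$ to $\Pi_D\cH \otimes \cW$. Fix any unit vector $w_0$, and let $I_0\colon L^2(\R^n) \to \cH \otimes \cW$ append the vacuum on $T-1$ columns and the vector $w_0$. Thus $I_0\psi=\Omega_b \otimes w_0$. Set
\begin{align}
  W_0 \coloneqq E V_0 I \Pi_d I_0^\dagger, \qquad W_j \coloneqq E V_j E^\dagger \quad (j \ge 1).
\end{align}
Since $E^\dagger Q_A E=J^\dagger(\Pi_d Q_A \Pi_d \otimes \Pi_\cF)J$, Step 2 and \cref{eq:compress} give $\norm{E^\dagger Q_A EF_j-O_AF_j}=O(\delta)$. By induction, $W_tQ_A \cdots Q_AW_0(\Omega_b \otimes w_0)$ is within $O(t\delta)$ of $EF_t$. The isometry $\iota$ acts only on the $U$ register. So by \cref{eq:cutoff,eq:compress}, measuring $X_1$ or the workspace in $EF_t$ gives the same probabilities as in $JF_t$, up to $O(\delta)$. In $JF_t$, the workspace is distributed as in $F_t$, and $X_1$ is within $2^{-k}/2$ of $U\transp x$ except with probability $\delta$. Step 1 now gives the claim.
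\end{proof}

\subsection{Expanding an invariant gate}\label{sec:expand}

We use Howe duality in the following form \cite{KV78,How89}. The space $\cH$ is an orthogonal direct sum $\bigoplus_\alpha \mathcal{R}_\alpha \otimes \mathcal{S}_\alpha$, where the $\mathcal{R}_\alpha$ are pairwise inequivalent irreducible representations of $\On$ and the $\mathcal{S}_\alpha$ carry pairwise inequivalent irreducible unitary representations $\tau_\alpha$ of $G$.

\begin{lemma}\label{lem:expand}
Let $D \ge n \ge 20T^2$, and let $W=\Pi_D W \Pi_D$ be an equivariant contraction on $\cH \otimes \cW$. There is a continuous function $c$ from $G$ to the bounded operators on $\cW$ such that
\begin{align}
  W=\int \omega_n(g) \otimes c(g) \, \dd g, \qquad
  \int \norm{g}\,\norm{c(g)} \, \dd g \le D^{O(T^2)},
\end{align}
and $\norm{\int \tau(g) \otimes c(g) \, \dd g} \le 1$ for every unitary representation $\tau$ of $G$.
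\end{lemma}

\begin{proof}
We first show that for a constant $C \ge 1$,
\begin{align}\label{eq:decay}
  \norm{\Pi_D \omega_n(g) \Pi_D} \le e^2 \norm{e^{-N/D}\omega_n(g)e^{-N/D}} \le e^2 \bigl(CD^3\norm{g}^{-1/2}\bigr)^n .
\end{align}
The first inequality holds because $\norm{\Pi_D e^{N/D}} \le e$. By the Euler decomposition of a symplectic matrix, up to unitaries commuting with $N$, the operator $\omega_n(g)$ is a tensor product of dilations $f(x) \mapsto s^{-1/2}f(x/s)$. At least $n$ of them have $s=\norm{g}$. The matrix element of a dilation between Hermite functions $\chi_j$ and $\chi_l$ is at most $s^{-1/2}\norm{\chi_j}_1\norm{\chi_l}_\infty=O(\sqrt{(j+1)/s})$. Summing this against $e^{-(j+l)/D}$ bounds each of those $n$ factors by $CD^3s^{-1/2}$. The other factors have norm at most $1$, which proves \cref{eq:decay}.

Next, for $Y$ in the Lie algebra of $G$, the generator of $\omega_n(\exp Y)$ is a sum of at most $4nT^2$ quadratic monomials in positions and momenta, with coefficients at most $\norm{Y}$. Each monomial has norm $O(D)$ on the range of $\Pi_D$. So for some $\theta=\Theta(D^{-3})$, the set $\cU \coloneqq \{\exp Y : \norm{Y} \le 2\theta\}$ satisfies
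\begin{align}\label{eq:near}
  \abs{\inner{u}{\omega_n(g)u}} \ge 1/2 \qquad \text{for all $g \in \cU$ and all unit vectors $u \in \Pi_D\cH$.}
\end{align}
The image of $\cU$ contains every symplectic matrix within $\theta$ of the identity. Among symplectic matrices of norm at most $R$, a maximal $(\theta/R)$-separated set has at most $(3R^2/\theta)^{4T^2}$ elements, and $\norm{g-g_0} \le \theta/R$ implies $\norm{g_0^{-1}g-\Id} \le \theta$. Therefore $\vol\{g : \norm{g} \le R\} \le 2(3R^2/\theta)^{4T^2}\vol\cU$. It follows that
\begin{align}\label{eq:integrable}
  \int \norm{g}\,\norm{\Pi_D\omega_n(g)\Pi_D} \, \dd g \le D^{O(T^2)} \vol\cU .
\end{align}
Indeed, with $R_0 \coloneqq (CD^3)^2$, the region $\norm{g} \le R_0$ obeys this bound. By \cref{eq:decay}, the shell $2^jR_0<\norm{g} \le 2^{j+1}R_0$ contributes at most $D^{O(T^2)}2^{j(8T^2+1-n/2)}\vol\cU$, and these terms decrease geometrically.

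The projector $\Pi_D$ is equivariant, so it acts on each $\mathcal{S}_\alpha$. As \cref{eq:integrable} holds for arbitrarily large $D$, every $\tau_\alpha$ has a nonzero integrable matrix coefficient and is therefore square integrable. Let $d_\alpha$ be its formal degree, so that $d_\alpha \int \abs{\inner{u}{\tau_\alpha(g)u}}^2 \dd g=1$ for unit vectors $u$. If $\Pi_D\mathcal{S}_\alpha \ne 0$, then $d_\alpha \le 4/\vol\cU$ by \cref{eq:near}. For $u,v$ in an orthonormal basis of $\Pi_D\mathcal{S}_\alpha$, put
\begin{align}
  f_{uv}(g) \coloneqq d_\alpha \overline{\inner{u}{\tau_\alpha(g)v}} .
\end{align}
Then $\int \norm{g}\abs{f_{uv}(g)} \dd g \le D^{O(T^2)}$ by \cref{eq:integrable}. By the Schur orthogonality relations for square-integrable representations \cite[Chapter 14]{Dix77}, $\int f_{uv}(g)\tau_{\alpha'}(g)\,\dd g$ equals $\ket{u}\bra{v}$ if $\alpha'=\alpha$ and vanishes otherwise. The same relations show that the $f_{uv}$ are matrix units in the convolution algebra $L^1(G)$, meaning that $f_{uv}*f_{u'v'}=\delta_{vu'}f_{uv'}$ and $f_{uv}^*=f_{vu}$.

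By Schur's lemma, $W=\sum_{\alpha,u,v} \Id_{\mathcal{R}_\alpha} \otimes \ket{u}\bra{v} \otimes W_{uv}$ with $\norm{W_{uv}} \le 1$. Let $c \coloneqq \sum f_{uv}W_{uv}$, which gives the claimed formula for $W$. The number of terms is the dimension of the space of equivariant operators on $\Pi_D\cH$. The kernel of such an operator is a Gaussian times an invariant polynomial of degree at most $2D$ in $2T$ vectors. By the first fundamental theorem of invariant theory, this is a polynomial of degree at most $D$ in their inner products. So there are at most $(D+1)^{4T^2}$ terms, which gives the bound on $c$.

Finally, for any unitary representation $\tau$, the map $\ket{u}\bra{v} \mapsto \int f_{uv}(g)\tau(g)\,\dd g$ is a $*$-homomorphism of a finite-dimensional $C^*$-algebra. It is therefore completely contractive. Applying it to $W$ gives the last claim.
\end{proof}

\begin{proof}[Proof of \cref{thm:expansion}]
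We may assume $D \ge n$ in \cref{lem:invariant}. Apply \cref{lem:expand} to each $W_j$ to obtain $c_j$, and let $w(\bg) \coloneqq c_t(g_t) \cdots c_0(g_0)w_0$. Then \ref{it:weight} holds with $B=O(tT^2\log D)$, and \ref{it:output} follows from \cref{lem:invariant}. The vector in \ref{it:universal} is a product of contractions applied to $\psi \otimes w_0$.
\end{proof}

\section{Vector problems}\label{sec:vector}

We now apply the expansion to algorithms that output a vector. The later sections do not depend on this one.

\subsection{Block Krylov spaces}

For independent standard Gaussian vectors $\xi_1,\ldots,\xi_m \in \R^n$, the random block Krylov space of depth $t$ and width $m$ is
\begin{align}
  \cK_{t,m} \coloneqq \spn\{A^jb,\,A^j\xi_1,\ldots,A^j\xi_m : 0 \le j \le t\}.
\end{align}

\begin{theorem}[Vector simulation]\label{thm:vector}
There is an $m=O(t^{10}(t+k+\log n)^3)$ such that the following holds for every $(t,k)$-algorithm, every $A$, and every Borel set $\cV \subseteq \R^n$. If $\Out_A(\cV) \ge 1/10$, then with probability at least $9/10$, the space $\cK_{t,m}$ contains a vector within $2^{-k}$ of $\cV$.
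\end{theorem}

\begin{proof}
If $n<20T^2$, take $m=n$, so that $\cK_{t,m}=\R^n$. Otherwise, apply \cref{thm:expansion} with $\epsilon=1/20$. By the triangle inequality, there is a $\bg$ such that measuring $X_1$ in $\Gamma_A(\bg)\Omega_b$ gives $\dist(X_1,\cV)<2^{-k}$ with probability $\alpha \ge e^{-2B}/20 \ge e^{-H}$, where $H \coloneqq 2B+3$.

The Wigner function of $\Omega_b$ is a Gaussian probability density on the phase space $\R^{n \times 2T}$. Its entries are independent with variance $1/2$, and its mean is $\beta b$ in the first column and zero elsewhere. Gaussian unitaries transport this density by their symplectic maps. The gate $\omega_n(g_j)$ replaces the $2T$ columns by linear combinations of them, and $Q_A$ adds multiples of $AX_1$ and $AX_2$ to two momentum columns. Hence the measured vector is distributed as
\begin{align}\label{eq:linear}
  v(\Xi) \coloneqq p_0(A)b+\sum_{a=1}^{2T} p_a(A)\Xi_a ,
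\end{align}
where the $p_a$ are real polynomials of degree at most $t$ and $\Xi \in \R^{n \times 2T}$ is a standard Gaussian matrix. Call $\Xi$ \emph{good} if $\dist(v(\Xi),\cV)<2^{-k}$. This has probability $\alpha$.

To raise this probability we use hypercontractivity, following an idea of Klartag and Regev \cite{KR11}. Let $\rho \coloneqq 1/(100H)$ and $M \coloneqq \lceil 100e^H \rceil$. For some $l=O(\rho^{-2}\log M)=O(H^3)$, there are $M$ unit vectors in $\R^l$ whose pairwise inner products have magnitude at most $\rho$ (normalized random sign vectors will do). Take $m=2Tl$ and arrange $\xi_1,\ldots,\xi_m$ into matrices $\Xi^{(1)},\ldots,\Xi^{(l)}$. For each of the $M$ unit vectors $u$, the matrix $\sum_j u_j\Xi^{(j)}$ is standard Gaussian, and its image under \cref{eq:linear} lies in $\cK_{t,m}$. Any two of these matrices have correlation at most $\rho$ in magnitude. By two-function Gaussian hypercontractivity \cite[Chapter 11]{ODo14}, both are good with probability at most $\alpha^{2/(1+\rho)} \le e^{1/50}\alpha^2$. The number $Z$ of good matrices therefore satisfies
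\begin{align}
  \Pr[Z>0] \ge \frac{\E[Z]^2}{\E[Z^2]} \ge \frac{1}{1/(M\alpha)+e^{1/50}} > \frac{9}{10}.
\end{align}
Finally, $m=O(tB^3)$, as claimed.
\end{proof}

After $t+1$ rounds of $m+1$ exact products, a classical algorithm knows $Av$ for every $v \in \cK_{t,m}$. It can then optimize any known function of $v$ and $Av$ over this space with no further queries. This covers residuals, quadratic objectives, and Rayleigh quotients.

\subsection{Quadratic minimization}

Consider minimizing $\frac12 v\transp Av-b\transp v$, where $\norm{b}=1$ and the spectrum of $A$ lies in $[1/\kappa,1]$. We measure the error by the gradient norm $\norm{Av-b}$. With $t$ exact products, Chebyshev iteration guarantees an error of at most
\begin{align}
  R \coloneqq 1\big/\mathsf{C}_{t+1}\bigl(\tfrac{\kappa+1}{\kappa-1}\bigr),
\end{align}
where $\mathsf{C}_d$ is the Chebyshev polynomial of degree $d$.

\begin{corollary}\label{cor:cheb}
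Let $n$ be sufficiently large, $\kappa \ge 2$, and $t+k \le n^{1/31}$. For every $(t,k)$-algorithm there is an $A$ with spectrum in $[1/\kappa,1]$ on which the output satisfies $\norm{Av-b} \ge (1-2/\sqrt n)R$ with probability at least $9/10$.
\end{corollary}

\begin{proof}
Since $R \ge 6^{-t-1}$, we can increase $k$ by $O(t+\log n)$ so that $2^{-k} \le R/n$. The width in \cref{thm:vector} is then $m=O(n^{13/31})$.

We use the classical extremal spectrum. Let $x_0,\ldots,x_{t+1}$ be the extreme points of $\mathsf{C}_{t+1}$ rescaled to $[1/\kappa,1]$, with Lagrange polynomials $\Lambda_j$. Interpolating the rescaled Chebyshev polynomial at $0$ gives $\sum_j \abs{\Lambda_j(0)}=1/R$. Choose $A$ with eigenvalues $x_j$, each of multiplicity at least $\lfloor n/(t+2) \rfloor$, so that the components of $b$ in the eigenspaces satisfy $\norm{b_j}^2=R\abs{\Lambda_j(0)}$. Every polynomial $p$ of degree at most $t+1$ with $p(0)=1$ then satisfies
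\begin{align}
  \sum_j \norm{b_j}^2 p(x_j)^2 \ge \Bigl(\sum_j \norm{b_j}^2\abs{p(x_j)}\Bigr)^2 \ge R^2 .
\end{align}

For $v \in \cK_{t,m}$, there is such a $p$ for which the $j$th component of $b-Av$ is $p(x_j)b_j$ plus a vector in the span of the projections of $\xi_1,\ldots,\xi_m$. That span is a uniformly random $m$-dimensional subspace of the eigenspace, so it captures an expected fraction at most $2m(t+2)/n$ of $\norm{b_j}^2$. With probability at least $1-2m(t+2)^2/\sqrt n=1-o(1)$, all these fractions are at most $1/\sqrt n$. In that case $\norm{Av-b} \ge (1-1/\sqrt n)R$ throughout $\cK_{t,m}$, so no vector in this space is within $2^{-k}$ of $\cV \coloneqq \{v : \norm{Av-b}<(1-2/\sqrt n)R\}$. By \cref{thm:vector}, $\Out_A(\cV)<1/10$, and some $UAU\transp$ with $U \in \mathrm{O}_b$ is the required input.
\end{proof}

\section{Trace}\label{sec:trace}

We next show that a quantum algorithm can answer the trace requests of \cref{def:assisted}. This is the easy direction of our main theorem. The idea is that the trace is proportional to the zero-point energy of $n$ harmonic oscillators, so it appears as a phase of the vacuum (see \cite{Que25} for such phases). We produce this phase using the familiar factorization of a rotation into three shears, which has also been used to fast-forward a known oscillator \cite{JISBJ25}.

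We use \cite[Lemma 6.7(a)]{Chi26}. For $R \ge 1$ and $x \in \cD^n$ with $\norm{x}_\infty \le R$, it shows that one query at level $k \ge \log_2(256n^3R/\delta^3)$ gives every entry of $Ax$ within $\delta$, with probability at least $1-\delta$.

\begin{theorem}\label{thm:trace}
Let $K \ge 1$, and let $p$ be a real polynomial of size at most $K$ with $\norm{p(A)} \le 1$. A $(t,k)$-algorithm with $t,k=\poly(K,\log(n/\epsilon))$ estimates $\tr p(A)$ within $1/K$ with probability at least $1-\epsilon$.
\end{theorem}

\begin{proof}
Let $\hat x$ and $\hat p$ be the vectors of position and momentum operators on $L^2(\R^n)$, and let $\Omega \propto e^{-\norm{x}^2/2}$. For symmetric $M$ with $\norm{M} \le 1$, we claim that
\begin{align}\label{eq:shears}
  e^{-\frac i2 \hat x\transp \tan(M/2)\hat x}\,
  e^{-\frac i2 \hat p\transp \sin(M)\hat p}\,
  e^{-\frac i2 \hat x\transp \tan(M/2)\hat x}\,\Omega
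  = e^{-\frac i2 \tr M}\,\Omega .
\end{align}
By diagonalizing $M$, it suffices to check this for $n=1$ and $M=\theta$. The first factor produces $e^{-ax^2/2}$ with $a=1+i\tan(\theta/2)$. The second divides $a$ by $1+ia\sin\theta=e^{i\theta}$ and multiplies the function by $e^{-i\theta/2}$. Since $ae^{-i\theta}=1-i\tan(\theta/2)$, the third factor restores $a=1$.

Let $f$ be a real polynomial of size $s$, and let $\norm{x} \le R$. By rounding $x$ and iterating the lemma quoted above, we can compute $x\transp f(A)x$ within $\delta$ with probability $1-\delta$, using at most $s$ queries at level $O(s+\log(nR/\delta))$. Run this computation coherently, apply a phase depending on the result, and reverse the computation. (An inverse query is a query conjugated by $y \mapsto -y$.) This implements $e^{-\frac i2 \hat x\transp f(A)\hat x}$, or its controlled version, within $O(\sqrt\delta)$ on states supported in $\norm{x} \le R$. Conjugating by the Fourier transform does the same for $\hat p$.

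The states occurring in \cref{eq:shears} are centered Gaussians with bounded covariance, so $R=O(\sqrt{n/\delta})$ suffices. For $M=2^{-j}p(A)$, Taylor polynomials approximate $\tan(M/2)$ and $\sin M$ within $\delta/R^2$ by polynomials in $A$ of size $O(K\log(n/\delta))$. Take $\delta$ to be a small constant times $1/K^2$. Repeated Hadamard tests then give $2^{-j-1}\tr p(A)$ modulo $2\pi$ within $1/(10K)$, for each $j=\lceil\log_2 n\rceil,\ldots,0$, with total failure probability at most $\epsilon$. The first of these numbers has magnitude at most $1/2$, and each estimate resolves the multiple of $2\pi$ in the next. The last one gives the result.
\end{proof}

For example, suppose the spectrum lies in $[1/\kappa,1]$. Taking $p$ to be a rescaled Taylor polynomial of the logarithm gives $\det A$ within a constant factor with $t,k=\poly(\kappa,\log n)$. There is no conflict with the trace lower bound of \cite{Chi26}, whose hard matrices have norm polynomial in $n$.

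In contrast, a classical algorithm needs more than $n/2$ exact products to estimate $\tr A$ within $1/10$ with bounded error, for large $n$. This follows from a standard argument (compare \cite{SEAR18}). Take $A=(Z+Z\transp)/(4\sqrt n)$ for a standard Gaussian matrix $Z$, so that $\norm{A} \le 1$ with probability $1-o(1)$. Conditioned on at most $n/2$ adaptive products, the compression of $A$ to the orthogonal complement of the queries still has its original Gaussian distribution. So $\tr A$ is conditionally Gaussian with variance at least $1/8$, and any estimate is within $1/10$ of it with probability less than $1/4$.

\section{Scalar problems}\label{sec:scalar}

Finally, we show that products and traces give everything that a quantum algorithm can learn about a scalar problem. \cref{sec:close} states the key indistinguishability bound. We reduce it to a question about univariate polynomials in \cref{sec:overlap}, collect approximation lemmas in \cref{sec:approx}, and prove it in \cref{sec:proof}. We then deduce the main theorem in \cref{sec:complete} and apply it to spectral sums in \cref{sec:sums}.

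\subsection{Close pairs}\label{sec:close}

\begin{definition}\label{def:close}
Symmetric $n \times n$ matrices $A,A'$ of norm at most $1$ are \emph{$K$-close} if
\begin{enumerate}
  \item\label{it:moments} $\abs{b\transp A^jb-b\transp (A')^jb} \le 2^{-K}$ for all $j \le K$, and
  \item\label{it:traces} $\abs{\tr p(A)-\tr p(A')} \le 1/K$ for every real polynomial $p$ of size at most $K$ with $\norm{p(A)} \le 1$ and $\norm{p(A')} \le 1$.
\end{enumerate}
\end{definition}

\begin{theorem}[Indistinguishability]\label{thm:close}
Let $n \ge 20T^2$ and $\epsilon \in (0,1)$. There is a $K_0=\poly(t,k,\log n,1/\epsilon)$ such that if $A$ and $A'$ are $K$-close for an integer $K \ge K_0$, then for every $(t,k)$-algorithm that outputs a label, $\Out_A$ and $\Out_{A'}$ are within total variation distance $\epsilon$.
\end{theorem}

By rescaling $\epsilon$, it suffices to prove a bound of $O(\epsilon)$. Let $\lambda_i$ and $\lambda_i'$ be the eigenvalues of $A$ and $A'$, let $S$ be the set of all of them, and let $\nu \coloneqq \sum_i(\delta_{\lambda_i'}-\delta_{\lambda_i})$. For a signed measure, we write $\nu(f) \coloneqq \int f\,\dd\nu$, and $\norm{\nu}$ denotes the total variation. By scaling, \cref{def:close}\ref{it:traces} says that all real polynomials of degree at most $K$ satisfy
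\begin{align}\label{eq:close}
  \abs{\nu(p)} \le \frac1K \max\Bigl\{\max_S\abs{p},\ 2^{-K}\abs{p}_1\Bigr\}.
\end{align}

\subsection{Reduction to univariate polynomials}\label{sec:overlap}

Fix a set $\cV$ of labels and apply \cref{thm:expansion}. For a pair $\zeta=(\bg,\bg')$, let
\begin{align}
  \Phi_A(\zeta) \coloneqq \inner{\Gamma_A(\bg')\Omega_b}{\Gamma_A(\bg)\Omega_b}, \qquad
  \dd\mu(\zeta) \coloneqq \inner{w(\bg')}{P_\cV w(\bg)}\,\dd\bg\,\dd\bg' .
\end{align}
Then $\mu$ does not depend on $A$, and
\begin{align}\label{eq:accept}
  \abs*{\Out_A(\cV)-\int \Phi_A\,\dd\mu} \le \epsilon .
\end{align}
Call $\zeta$ \emph{tame} if $\prod_j\norm{g_j}\norm{g_j'} \le e^{2B}/\epsilon$. By \cref{thm:expansion}\ref{it:weight}, we have $\norm{\mu} \le e^{2B}$, and the pairs that are not tame have $\abs{\mu}$-measure at most $\epsilon$.

For $x \in \R$, let $\phi(x)$ be the value of $\Phi_A(\zeta)$ when $n=1$, $A=(x)$, and $b=0$. This is a continuous function with $\abs{\phi} \le 1$. We suppress its dependence on $\zeta$. Let $r \coloneqq 2tT$.

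\begin{lemma}\label{lem:product}
For each $\zeta$ there are complex polynomials $q,u$ of degree at most $r$ such that $\phi^{-2}=q$ and $\re(u/q) \le 0$ on $\R$, and for every $A$,
\begin{align}\label{eq:product}
  \Phi_A=\exp\bigl(b\transp (u/q)(A)\,b\bigr)\prod_{i=1}^n \phi(\lambda_i).
\end{align}
If $\zeta$ is tame, then $q$ and $u$ have size $\poly(L)$. Moreover, for every $l \ge 0$ and all real $x_1,y_1,\ldots,x_l,y_l$,
\begin{align}\label{eq:multiplier}
  \abs*{\int \Phi_A \prod_{j=1}^l \phi(x_j)\overline{\phi(y_j)}\,\dd\mu} \le 1 .
\end{align}
\end{lemma}

\begin{proof}
For $n=1$ and $A=(x)$, we have $\Gamma_x(\bg')^\dagger\Gamma_x(\bg)=\omega(g(x))$. The symplectic matrix of $g(x)$ is a product of the $g_j$, the $(g_j')^{-1}$, and $2t$ shears that are affine in $x$. So its entries are polynomials of degree at most $2t$, with size $\poly(L)$ if $\zeta$ is tame.

In complex coordinates, this matrix has $T \times T$ blocks $M_1,M_2$ and their conjugates, all linear in its entries. By Bargmann's formula \cite[Chapter 4]{Fol89}, the kernel of $\omega(g(x))$ on Fock space is $\pm(\det M_1)^{-1/2}$ times the exponential of a quadratic form whose coefficient matrices are fixed multiples of $M_1^{-1}$, $M_1^{-1}M_2$, and $\overline{M_2}M_1^{-1}$. Thus $\phi^{-2}=q \coloneqq \det M_1$. By Cramer's rule, the expectation of $\omega(g(x))$ in the vacuum displaced by $\beta a$ along the first coordinate is $\phi(x)\exp(a^2u(x)/q(x))$, where $u$ has the claimed degree and size. This expectation has magnitude at most $1$ for all real $a$, so $\re(u/q) \le 0$. In an eigenbasis of $A$, both circuits and the state $\Omega_b$ are tensor products over the $n$ rows, which gives \cref{eq:product}.

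For \cref{eq:multiplier}, use \cref{thm:expansion}\ref{it:universal} with $\tau=\omega_n \otimes (\omega \otimes \overline\omega)^{\otimes l}$, with $Q=Q_A \otimes \bigotimes_j(Q_{x_j} \otimes \overline{Q_{y_j}})$, and with $\psi$ equal to $\Omega_b$ tensored with $2l$ vacua. If $\Theta$ is the resulting vector, then the integral equals $\norm{P_\cV\Theta}^2 \le 1$.
\end{proof}

We now fix the parameters. Choose an integer $H=\poly(L)$ that bounds the sizes of $q$ and $u$ for all tame $\zeta$ and satisfies $2^H \ge \max\{e^{2B}/\epsilon,\,8n,\,4^r\}$. For a sufficiently large constant $C$, let
\begin{align}
  \eta \coloneqq \frac{1}{16rH^2}, \qquad
  \Delta \coloneqq 2^{-4H}, \qquad
  m \coloneqq \frac{120H^2}{\eta}, \qquad
  K_0 \coloneqq C\Bigl(mH+\frac{r^2}{\eta\epsilon}\Bigr).
\end{align}
Call a tame $\zeta$ \emph{relevant} if $\prod_i\abs{\phi(\lambda_i)} \ge 2^{-H}$ or $\prod_i\abs{\phi(\lambda_i')} \ge 2^{-H}$. Let $h \coloneqq q\bar q$, where $\bar q$ has the conjugate coefficients. This is a real polynomial of degree at most $2r$, and $h=\abs{\phi}^{-4} \ge 1$ on $\R$.

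\subsection{Approximation lemmas}\label{sec:approx}

For a relevant $\zeta$, the polynomial $h$ is close to $1$ at all but a few eigenvalues. We handle those few by placing roots on them, as in the analysis of conjugate gradients with outliers \cite{AL86}.

\begin{lemma}\label{lem:outliers}
If $\zeta$ is relevant, then there is a real polynomial $p_0$ of size $O(mH)$ with $\abs{1-hp_0} \le 2^{-m}$ on $S$. Furthermore, at most $21H/\eta$ points of $S$ have $h>1+\eta/2$.
\end{lemma}

\begin{proof}
By symmetry, assume $\prod_i h(\lambda_i) \le 2^{4H}$. Then at most $4H$ eigenvalues of $A$ have $h \ge 2$. Let
\begin{align}
  P \coloneqq (1-h/2)^{2m}\prod_{i\colon h(\lambda_i) \ge 2}\bigl(1-h/h(\lambda_i)\bigr), \qquad p_0 \coloneqq (1-P)/h .
\end{align}
Both are polynomials in $h$ of size at most $3m$, so they have size $O(mH)$ as polynomials in $x$. On the spectrum of $A$, we have $\abs{P} \le 4^{-m}$. Applying \cref{eq:close} to $P^2$ shows that $M \coloneqq \max_S P^2$ satisfies
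\begin{align}
  M \le \tr P(A)^2+\tr P(A')^2 \le 2n\,16^{-m}+M/K+2^{-K/2}.
\end{align}
So $M \le 4^{-m}$, which is the first claim.

It follows that $\abs{p_0-1/h} \le 2^{-m}$ on $S$. By \cref{eq:close} again, $\abs{\nu(1/h)} \le 2/K+2n2^{-m} \le 1$. Since $\sum_i(1-1/h(\lambda_i)) \le \sum_i\ln h(\lambda_i) \le 3H$, we get $\sum_{x \in S}(1-1/h(x)) \le 7H$. Each point with $h>1+\eta/2$ contributes at least $\eta/3$ to this sum.
\end{proof}

The next lemma is a form of Hermite's remainder argument. It says that a measure with tiny moments has a tiny logarithmic potential at any point that a low-degree polynomial separates from its support.

\begin{lemma}\label{lem:potential}
Let $\rho$ be a real signed measure on $S$ with $\rho(1)=0$ and $\abs{\rho(x^j)} \le 2^{-K}$ for $j \le K$. Let $\im z \ge 0$ and $\dist(z,S) \ge \Delta$. Suppose that a polynomial $P$ of size at most $K/8$ satisfies $\abs{P(z)} \ge 1$ and $\max_S\abs{P} \le \theta$. Then, taking arguments in $[0,\pi]$,
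\begin{align}
  \abs*{\int \log(z-x)\,\dd\rho(x)} \le 3(1+\norm{\rho})\bigl(2^{-K/2}+\theta/\Delta\bigr).
\end{align}
\end{lemma}

\begin{proof}
Call the integral $F(z)$. If $\abs{z} \ge 2$, then expanding $\log(1-x/z)$ gives $\abs{F(z)} \le (1+\norm{\rho})2^{-K}$. Otherwise, this bound holds at $z+2i$, and it remains to bound $F'$ on the segment from $z$ to $z+2i$.

Replace each root of $P$ in the upper half-plane by its conjugate. This preserves $\abs{P}$ on $\R$ and does not decrease $\abs{P(z)}$. It also preserves the Mahler measure, so it multiplies $\abs{P}_1$ by at most $2^{\deg P}$. Now $\abs{P}$ is nondecreasing along the segment, so $\abs{P(y)} \ge 1$ at each of its points $y$. We have
\begin{align}
  P(y)F'(y)=\int\frac{P(y)-P(x)}{y-x}\,\dd\rho(x)+\int\frac{P(x)}{y-x}\,\dd\rho(x).
\end{align}
Since $\abs{y} \le 4$, the first integrand is a polynomial in $x$ whose coefficients have absolute sum at most $4^{\deg P}\abs{P}_1 \le 2^{K/2}$. Hence $\abs{F'(y)} \le 2^{-K/2}+\norm{\rho}\theta/\Delta$, and the claim follows by integrating.
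\end{proof}

Finally, we approximate a logarithm with exponential accuracy by a polynomial with bounded coefficients. The proof is the discretized Markov inequality familiar from the polynomial method \cite{NS94}.

\begin{lemma}\label{lem:log}
There are real numbers $c_0,\ldots,c_{2H^2}$ with $\sum_j\abs{c_j} \le 2$ such that $\abs{v-\sum_j c_je^{jv}} \le 2^{2-H}$ for all complex $v$ with $\abs{v} \le 1/(2H^2)$.
\end{lemma}

\begin{proof}
Let $P$ be a real polynomial of degree at most $H$, with maximum magnitude $M$ on $[0,2H^2]$. Markov's inequality gives $\abs{P'} \le M$ there. Thus $M \le \max_j\abs{P(j)}+M/2$, and so $\abs{P'(0)} \le 2\max_j\abs{P(j)}$. By duality, there are $c_j$ with $\sum_j\abs{c_j} \le 2$ and $P'(0)=\sum_j c_jP(j)$ for all such $P$. Hence the Taylor series of $\sum_j c_je^{jv}$ agrees with $v$ through order $H$. The remainder is at most $2\sum_{l>H}1/l! \le 2^{2-H}$.
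\end{proof}

\subsection{Proof of the indistinguishability bound}\label{sec:proof}

\begin{proof}[Proof of \cref{thm:close}]
Let $\ell$ be a continuous logarithm of $\phi$ on $\R$, so that $\prod_i\phi(\lambda_i')=e^{\nu(\ell)}\prod_i\phi(\lambda_i)$. Call the products appearing in \cref{eq:multiplier} \emph{monomials}. We construct one linear combination $\Psi$ of monomials, with coefficients and nodes independent of $\zeta$, such that the coefficients have absolute sum at most $\epsilon$ and
\begin{align}\label{eq:goal}
  \nu(\ell)=\Psi+O(2^{-H}) \qquad \text{for every relevant $\zeta$.}
\end{align}

\emph{Step 1: replacing $\nu$ by a small measure.}
By \cref{eq:close} and the Hahn--Banach theorem, there is a real measure $\sigma$ on $S$ with $\norm{\sigma} \le 1/K$ and $\abs{(\nu-\sigma)(x^j)} \le 2^{-K}/K$ for $0 \le j \le K$. Since $\nu(1)=0$, we can adjust one atom of $\sigma$ so that $\sigma(1)=0$, at most doubling both bounds. Then $\rho \coloneqq \nu-\sigma$ satisfies the hypotheses of \cref{lem:potential}, and $3(1+\norm{\rho}) \le 8n \le 2^H$.

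Let $\zeta$ be relevant. Up to a constant, $\ell(x)=-\frac12\sum_z\log(z-x)$, where $z$ ranges over the roots of $q$. We have $\abs{q} \ge 1$ on $\R$, and $\abs{q'} \le r2^{r+H} \le 2^{2H}$ on the disk of radius $2$. So each root is at distance at least $2^{-2H}$ from $S$. The polynomial $1-hp_0$ of \cref{lem:outliers} equals $1$ at each root and at its conjugate. Applying \cref{lem:potential} to whichever of the two lies in the upper half-plane gives
\begin{align}\label{eq:step1}
  \abs{\nu(\ell)-\sigma(\ell)} \le r2^H\bigl(2^{-K/2}+2^{-m}/\Delta\bigr) \le 2^{-H}.
\end{align}

\emph{Step 2: restricting to the set where $\abs{\phi}$ is nearly $1$.}
Let $s(c) \coloneqq \sigma((c,\infty))$. Since $\sigma(1)=0$, we have $\sigma(\ell)=\int_{-1}^1\ell'(c)s(c)\,\dd c$. Define the compact set
\begin{align}
  \cE \coloneqq \{x \in [-1,1] : h(x) \le 1+\eta \text{ for every relevant } \zeta\}.
\end{align}
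Suppose $c \in [-1,1]\setminus\cE$ and $\dist(c,S) \ge \Delta$. Choose a relevant pair whose polynomial $h$ has $h(c)>1+\eta$, and let
\begin{align}
  P(x) \coloneqq \Bigl(\frac{h(x)-1}{h(c)-1}\Bigr)^m \prod_{y \in S\colon h(y)>1+\eta/2}\frac{x-y}{c-y}.
\end{align}
Then $P(c)=1$. By \cref{lem:outliers}, $P$ has size $O(mH)$, and $\abs{P} \le 2^{-m}(2/\Delta)^{21H/\eta} \le 2^{-15H}$ on $S$. Taking imaginary parts in \cref{lem:potential} gives $\abs{\rho((c,\infty))} \le 2^{-4H}$. But $\nu((c,\infty))=s(c)+\rho((c,\infty))$ is an \emph{integer} of magnitude at most $2/K+2^{-4H}<1$. So it vanishes, and $\abs{s(c)} \le 2^{-4H}$.

The points within $\Delta$ of $S$ have Lebesgue measure at most $4n\Delta \le 2^{-3H}$, and $\abs{s} \le 1$ everywhere. For tame $\zeta$, we have $\abs{\ell'}=\abs{q'/2q} \le 2^{2H}$ on $[-1,1]$. So for any measurable $\cE' \subseteq [-1,1]$ containing all but finitely many points of $\cE$,
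\begin{align}\label{eq:step2}
  \sigma(\ell)=\int_{\cE'}\ell'(c)s(c)\,\dd c+O(2^{-H}).
\end{align}
If $\cE$ is finite, this already proves \cref{eq:goal} with $\Psi=0$, so suppose it is infinite.

\emph{Step 3: covering $\cE$ by few intervals.}
Choose $2r+1$ nodes in $\cE$ that maximize the magnitude of their Vandermonde determinant. Their Lagrange polynomials $\Lambda_y$ then satisfy $\abs{\Lambda_y} \le 1$ on $\cE$. Cut $[-1,1]$ at every point where some $\Lambda_y$ takes a value in $\eta\Z \cap [-1,1]$. This gives at most $2r(2r+1)(2/\eta+1)+1 \le 19r^2/\eta$ closed intervals. Keep those whose interior meets $\cE$, and let $\cE'$ be their union. Since $1/\eta$ is an integer, on each kept interval every $\Lambda_y$ stays in $[-1,1]$ and varies by at most $\eta$.

Let $\zeta$ be relevant, and let $I$ be a kept interval with left endpoint $a_I$. At the nodes, $0 \le h-1 \le \eta$ and $\abs{q} \le 2$. Lagrange interpolation therefore gives $h(a_I)-1 \le 3r\eta$, and $\abs{q(x)-q(a_I)} \le 6r\eta$ for $x \in I$. As $\abs{q(a_I)} \ge 1$, it follows that
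\begin{align}\label{eq:small}
  \abs[\big]{\ell(x)+\overline{\ell(a_I)}}
  \le \abs{\ell(x)-\ell(a_I)}+\tfrac12\ln h(a_I)
  \le 8r\eta=\frac{1}{2H^2} \qquad (x \in I).
\end{align}

\emph{Step 4: constructing $\Psi$.}
Let $[x]_I$ be the point of $I$ nearest to $x$. By Fubini's theorem and $\sigma(1)=0$,
\begin{align}
  \int_I \ell'(c)s(c)\,\dd c
  =\int\bigl(\ell([x]_I)-\ell(a_I)\bigr)\,\dd\sigma(x)
  =\int\bigl(\ell([x]_I)+\overline{\ell(a_I)}\bigr)\,\dd\sigma(x).
\end{align}
With the coefficients $c_j$ of \cref{lem:log}, define
\begin{align}
  \Psi \coloneqq \sum_I\sum_j c_j\int\bigl(\phi([x]_I)\overline{\phi(a_I)}\bigr)^j\,\dd\sigma(x).
\end{align}
This is a finite linear combination of monomials, with absolute coefficient sum at most $76r^2/(\eta K) \le \epsilon$. Now \cref{eq:goal} follows from \cref{eq:step1,eq:step2,eq:small,lem:log}.

\emph{Step 5: conclusion.}
Let $\zeta$ be relevant. By \cref{lem:outliers}, $u/q=u\bar q/h$ is within $2^{2H-m}$ on $S$ of the polynomial $u\bar qp_0$, which has size at most $K/2$. So by \cref{def:close}\ref{it:moments}, the exponents in \cref{eq:product} for $A$ and $A'$ differ by at most $2^{-H}$. Both have nonpositive real part, so their exponentials also differ by at most $2^{-H}$. Since $\abs{\Psi} \le \epsilon$ for every $\zeta$, \cref{eq:goal} gives
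\begin{align}
  \Phi_{A'}=\Phi_Ae^{\Psi}+O(2^{-H}).
\end{align}
This also holds if $\zeta$ is tame but not relevant, since then $\Phi_A$ and $\Phi_{A'}$ are both $O(2^{-H})$. On the remaining pairs, which have $\abs{\mu}$-measure at most $\epsilon$, the error is $O(1)$. As $\norm{\mu} \le \epsilon2^H$, we obtain
\begin{align}
  \int\Phi_{A'}\,\dd\mu-\int\Phi_A\,\dd\mu=\int\Phi_A(e^\Psi-1)\,\dd\mu+O(\epsilon).
\end{align}
Products of monomials are monomials, so $e^\Psi-1$ is a series of monomials with absolute coefficient sum at most $e^\epsilon-1$. By \cref{eq:multiplier}, the right side is $O(\epsilon)$. The theorem follows from \cref{eq:accept}.
\end{proof}

\subsection{Completeness of trace estimation}\label{sec:complete}

It remains to find a matrix close to $A$ using few requests. The polynomials allowed in \cref{def:close} depend on the unknown spectrum, so we first learn them from a single Krylov sequence.

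\begin{theorem}[Main theorem]\label{thm:main}
Consider a basis-independent scalar problem on symmetric $n \times n$ matrices of norm at most $1$, and let $\epsilon \in (0,1)$.
\begin{enumerate}
  \item If a $(t,k)$-algorithm solves it with probability at least $s$, then a trace-assisted algorithm of cost $\poly(t,k,\log n,1/\epsilon)$ solves it with probability at least $s-\epsilon$.
  \item If a trace-assisted algorithm of cost $K$ solves it with probability at least $s$, then a $(t,k)$-algorithm with $t,k=\poly(K,\log(n/\epsilon))$ solves it with probability at least $s-\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the second part, answer each request with failure probability at most $\epsilon/K$, using \cref{thm:trace} and the lemma quoted before it.

For the first part, it suffices to lose $2\epsilon$. If $n<20T^2$, request all $n$ columns of $A$ to accuracy $2^{-O(L)}$ and simulate the quantum algorithm directly. Otherwise, take $K=\lceil K_0 \rceil$ from \cref{thm:close}, and let $l \coloneqq \lceil\log_2(n^2/\epsilon)\rceil$.

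Draw a uniformly random unit vector $\xi$. With probability at least $1-\epsilon$, all its coordinates in a fixed eigenbasis of $A$ have magnitude at least $\epsilon/n^2$. Assume this happens. Then every real polynomial $p$ satisfies
\begin{align}\label{eq:opnorm}
  \tfrac12\norm{p(A)} \le \bigl(\xi\transp p(A)^{2l}\xi\bigr)^{1/(2l)} \le \norm{p(A)}.
\end{align}
Use product requests to estimate $\xi\transp A^j\xi$ and $b\transp A^jb$ for all $j \le 2lK$, each within $\theta \coloneqq 2^{-2lK-1}$. (Project each response onto the unit ball; since $\norm{A} \le 1$, the errors at most add.) Choose any probability measure $\varpi$ on $[-1,1]$ whose moments are within $\theta$ of the estimates for $\xi$. One exists, namely the spectral measure of $\xi$. For $\deg p \le K$, we have $\abs{\varpi(p^{2l})-\xi\transp p(A)^{2l}\xi} \le (2^{-K}\abs{p}_1)^{2l}$. So by \cref{eq:opnorm}, the known norm
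\begin{align}
  \norm{p}_* \coloneqq 2\norm{p}_{L^{2l}(\varpi)}+2^{1-K}\abs{p}_1
\end{align}
lies between $1$ and $6$ times $\max\{\norm{p(A)},2^{-K}\abs{p}_1\}$.

Take an Auerbach basis $p_0,\ldots,p_K$ for this norm. That is, $\norm{p_j}_*=1$, and every real $p$ of degree at most $K$ is $\sum_j a_jp_j$ with $\abs{a_j} \le \norm{p}_*$. Each $p_j$ has size at most $K$ and satisfies $\norm{p_j(A)} \le 1$. Request each $\tr p_j(A)$ within $1/(12K(K+1))$.

Now choose any symmetric $n \times n$ matrix $A'$ with $\norm{A'} \le 1$ that is consistent, to the stated accuracies, with these traces and with the estimates of $b\transp A^jb$. One exists, namely $A$, and the one chosen need not be admissible. If $p$ has size at most $K$ and $\norm{p(A)} \le 1$, then $\norm{p}_* \le 6$, so $\abs{\tr p(A)-\tr p(A')} \le 1/K$. Hence $A$ and $A'$ are $K$-close. Output a sample from $\Out_{A'}$, which takes no further requests. By \cref{thm:close}, it lies in $\cV(A)$ with probability at least $\Out_A(\cV(A))-\epsilon \ge s-\epsilon$.
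\end{proof}

For decision and estimation problems, the loss of $\epsilon$ can be repaired by taking a majority or a median. So for these problems, the least value of $t+k$ and the least trace-assisted cost are each bounded by a polynomial in the other and $\log n$.

\subsection{Spectral sums}\label{sec:sums}

We finish by showing how the characterization turns a quantum lower bound into a question of approximation theory. For a continuous $f\colon [-1,1] \to [-1,1]$, let $E_d(f)$ be the least uniform error of an approximation to $f$ by a polynomial of degree at most $d$.

We use a theorem of Kane \cite{Kan15}. Consider a probability measure with full support on an interval, and a $d$-dimensional space of continuous functions $p$ that have mean zero and satisfy $\sup p \le \gamma\abs{\inf p}$. Then for every integer $M>(d-1)(\gamma+1)$, there are $M$ points, not necessarily distinct, on which every function in the space sums to zero.

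\begin{corollary}\label{cor:sums}
Consider estimating $\tr f(A)$ within $\pm1$ with probability $2/3$, for all symmetric $n \times n$ matrices with $\norm{A} \le 1$. There is a constant $C$ such that the following hold for $d \ge 1$.
\begin{enumerate}
  \item If $E_d(f) \le 1/(2n)$, then $t,k=\poly(d,\log n)$ suffice.
  \item If $E_d(f) \ge Cd^3/n$, then every $(t,k)$-algorithm for the task has $\poly(t,k,\log n) \ge d$.
\end{enumerate}
In particular, for fixed $f$, the task can be solved with $t$ and $k$ polylogarithmic in $n$ if and only if there is a $c>0$ with $E_d(f) \le \exp(-d^c)$ for all large $d$.
\end{corollary}

\begin{proof}
The best approximation $p$ is bounded by $2$ on $[-1,1]$, so it has size $O(d)$. The first claim follows by applying \cref{thm:trace} to $p/2$.

For the second claim, Chebyshev alternation gives probability measures $\mu_+$ and $\mu_-$, supported on at most $d+2$ points, that agree on polynomials of degree at most $d$ and satisfy $\mu_+(f)-\mu_-(f)=2E_d(f)$. Let $\mu_0$ be the uniform probability measure on $[-1,1]$, and let $M \coloneqq 10d^3$. For large $C$, the hypothesis and $E_d(f) \le 1$ give $M \le n/2$.

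We convert each measure $(n-M)\mu_\pm+M\mu_0$ into a spectrum. Take the integer part of each atom as a multiplicity. The remaining measure has integer mass between $M$ and $M+d+2$, and after normalization it dominates $\mu_0/2$. A polynomial $P \ge 0$ of degree at most $d$ satisfies $\sup P \le (d+1)^2\mu_0(P)$, as one sees from its Legendre expansion. Applying this to $p-\inf p$ shows that Kane's hypothesis holds for mean-zero polynomials with $\gamma=2(d+1)^2$. So the remaining measure can be replaced by unit atoms without changing its moments through degree $d$.

This gives $n \times n$ matrices $A_+$ and $A_-$ that are $d$-close with $b=0$. They satisfy
\begin{align}
  \tr f(A_+)-\tr f(A_-) \ge nE_d(f)-O(d^3)>2
\end{align}
for large $C$, so the algorithm distinguishes them with advantage at least $1/3$. By \cref{thm:close} with $\epsilon=1/4$, either $d<K_0$ or $d \le n<20T^2$, and both give the claim.

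The last statement follows by taking $d$ to be a large power of $\log n$ in each of the two claims.
\end{proof}

For instance, $E_d(\abs{x})=\Theta(1/d)$. So estimating the nuclear norm within $\pm1$ requires $t+k=n^{\Omega(1)}$, even though the trace can be estimated to the same accuracy with polylogarithmic $t$ and $k$.

\section*{AI statement}

This paper, including its proofs, was produced by the AI system Claude, taking \cite{Chi26} as its starting point. It has not been refereed or formally verified.

\end{document}
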